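# Certified ℓ₁ Regression based PDE Identification: Recovery Theory for Equations of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

An evolutionary partial differential equation (PDE) is to be identified from $n$ noisy samples of one solution, using a dictionary of linear and quadratic differential terms. Existing guarantees fix the highest derivative order in the dictionary. How high can that order be? We propose an $\ell_1$ method that recovers the signed support without mutual incoherence. Its error is governed by the order $p$ of the true equation, and the dictionary may be infinite. For solutions with bounded derivatives, we show that the sample size needed to detect coefficients of size $\underline\beta$ with confidence $1-\alpha$ is $\sigma^2((2p-1)!!)^2\underline\beta^{-2}\ln(1/\alpha)$, up to a power of $p$. The lower bound holds for every procedure. This determines the highest identifiable order to within an additive constant. It is asymptotic to $\ln n/(2\ln\ln n)$.

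## 1 Introduction

Sparse regression identifies a PDE by writing $u_t$ as a combination of a few terms from a dictionary. The user must first choose the highest derivative order $P_{\max}$ in that dictionary. A small choice may exclude the true equation, and a large one brings in derivatives that are hard to estimate from noisy data. This paper determines the statistical cost of the order.

The closest earlier work is by He, Huo, Kang, Mei and Suh [1], who apply the LASSO to derivatives estimated by local polynomials. They use an $M\times N$ grid with $M=N^{(6+P_{\max})/7}$ and assume that mutual incoherence holds with probability $P_\mu$. Their Theorem 3.1 excludes false terms with a probability bound that tends to $P_\mu$. In terms of $n=MN$, it requires a penalty of order at least $n^{-2/(13+P_{\max})}$. The later version [2] obtains signed support recovery with probability tending to one, still under incoherence, at rates approaching $n^{-1/(6+P_{\max})}$. Both rates deteriorate as $P_{\max}$ grows, even if the true equation has order one.

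More is known for a fixed model. Zhao, Huo and Mei [3] replace local polynomials by splines. Messenger and Bortz [4] prove support recovery without incoherence for full-rank libraries of terms in divergence form. Gugushvili and Klaassen [5] and Atchadé and Mukherjee [6] obtain $\sqrt n$-consistent parameter estimates for ODEs and PDEs, respectively. Boullé et al. [7] characterize identifiability from noiseless data, and He and Kang [8] study large dictionaries numerically. To our knowledge, no earlier result lets the order grow with $n$ or gives a lower bound in terms of the order.

Our method solves one convex program for each candidate order, adds a confidence bound for the error made at that order, and keeps the smallest total. Its ingredients have precedents:

- Polynomial test functions for weak formulations appear in [9], and differentiation by Legendre expansion in [10].
- The unsquared loss is that of the square-root LASSO [11].
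- Charging feature errors to an $\ell_1$ term follows [12, 13].
- Comparing models through upper confidence bounds is Vapnik's structural risk minimization.
- Tardivel and Bogdan [14] showed, in linear regression, that thresholding allows incoherence to be replaced by $\ell_1$ identifiability.

We make three theoretical contributions.

1. Theorem 3.1 gives signed support recovery with error $O(\sigma\sqrt{\ln(1/\alpha)/n})$. Neither $P_{\max}$ nor the number of features appears in the bound, and $P_{\max}=\infty$ is allowed. The design condition is strictly weaker than that of [1, 2].
2. Theorem 3.2 shows that order $p$ costs a factor $(2p-1)!!$, up to a power of $p$, for our method and for the best possible method. Corollary 3.1 deduces the highest identifiable order.
3. Theorem 3.3 gives consistent recovery when no bound on the order, the derivatives, the noise or the conditioning is known.

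The exponent $n^{-1/2}$ is familiar from [5, 6]. The main difficulty here is to obtain it together with the correct dependence on $p$. Terms such as $(\partial_x^pu)^2$ are not in divergence form, so their estimation error has a quadratic part that integration by parts cannot remove. We control it through the Legendre identity for the weight $(1-x^2)^p$, uniformly up to the order at which identification becomes impossible.

Section 2 describes the method and Section 3 states the results. Section 4 relates our design condition to earlier ones, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Proposed Method for Equations of Unknown Order

Let $\Omega=[-1,1]^2$. An affine change of variables brings any rectangle to this form and only rescales the features. Put $z_{-1}=1$ and $z_a=\partial_x^au$ for $a\ge0$. The *features* are

$$F_j=c_jz_az_b,\qquad j=(a,b),\quad -1\le a\le b\le P_{\max},$$

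where $1\le P_{\max}\le\infty$ and the $c_j\in(0,1]$ are scale factors chosen by the user. Finite $P_{\max}$ and $c_j=1$ give the dictionary of [1]. We write $\mathbf Fh=\sum_jh_jF_j$ and assume that

$$u_t=\mathbf F\beta^*\quad\text{on }\Omega,\tag{1}$$

where $\beta^*$ has finite support $\mathcal S$. Let $\beta_{\min}=\min_{j\in\mathcal S}|\beta_j^*|$ and $D_r=\{(a,b):b\le r\}$. The equation has *order at most $p$* if $\mathcal S\subseteq D_p$.

Divide $[-1,1]$ into $M$ equal cells and fix any point $X_i$ in each. Choose times $t_l$ in the same way from $N$ equal cells. We observe the $n=MN$ values

$$U_i^l=u(X_i,t_l)+\nu_i^l,\qquad \nu_i^l\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma^2).$$

We write $\langle f,g\rangle$ for the average of $fg$ over $\Omega$, or over $[-1,1]$ for functions of one variable. The associated norm is $\|\cdot\|$, and $\|\cdot\|_n$ is the root mean square over the grid. For a failure probability $\alpha\in(0,1/e]$ and integers $0\le a\le k$, set

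$$\delta=\sigma\sqrt{\frac{\ln(1/\alpha)}n},\qquad \Gamma_r=(2r-1)!!=1\cdot3\cdots(2r-1),\qquad \gamma(k,a)=\sqrt{\frac{(k+a)!}{(k-a)!}}.$$

The method uses the constants $L_m,B,\lambda,\kappa$ of the assumptions in Section 3.1.

### 2.1 Certified ℓ₁ Regression Model

For each order $r$ in a finite set of *available levels*, Section 2.2 supplies an estimate $\widehat u_r$, a seminorm $\|\cdot\|_{(r)}$ and a number $e_r$. Let $\widehat F_{j,r}$ be the feature $F_j$ evaluated on $\widehat u_r$. The number $e_r$ certifies that, with high probability,

$$\|\partial_t\widehat u_r-u_t\|_{(r)}\le e_r,\qquad \|\widehat F_{j,r}-F_j\|_{(r)}\le e_r\quad(j\in D_r).\tag{2}$$

Let $(\widehat r,\widehat\beta)$ minimize

$$\Phi_r(\beta)=\Big\|\partial_t\widehat u_r-\sum_{j\in D_r}\beta_j\widehat F_{j,r}\Big\|_{(r)}+2e_r(1+\|\beta\|_1)+\lambda\|\beta\|_1\tag{3}$$

over available $r$ and $\beta$ supported in $D_r$. For each $r$ this is a finite-dimensional convex program. The final estimate $\widetilde\beta$ sets to zero the entries of $\widehat\beta$ whose modulus is at most

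$$\widehat\tau=10\,e_{\widehat r}(1+\|\widehat\beta\|_1)/\kappa .$$

### 2.2 Polynomial Estimators and Error Certificates

**Test functions.** At level $r$ we use functions $\psi_i=(1-x^2)^r(1-t^2)q_i(x,t)$, $1\le i\le d_r$, where the $q_i$ are polynomials. Set

$$\|f\|_{(r)}=\Big(\sum_i\langle\psi_i,f\rangle^2\Big)^{1/2},\qquad Q_r=\max_i\sum_{a,b\ge0}\|\partial_x^a\partial_t^bq_i\|_\infty .$$

The family is *admissible* if, for every $u$ satisfying (B1) below and every finitely supported $h$,

$$\|\mathbf Fh\|\le\|\mathbf Fh\|_{(r)}+\tfrac\kappa2\|h\|_1.\tag{4}$$

Admissible families exist. The spaces $E_J=\{(1-x^2)^r(1-t^2)q:\deg q\le J\}$ increase and have dense union in $L^2(\Omega)$. The functions that are bounded by $B$ together with their first derivatives form a precompact set. For some $J$, all of them therefore lie within $\kappa/2$ of $E_J$, and an orthonormal basis of this $E_J$ satisfies (4). Unless stated otherwise we use this family, which depends only on $r,B,\kappa$.

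**Smoothing.** If $L_{2r+4}<\infty$, let $k_r$ be the least integer $k\ge r+2$ such that

$$k^2L_{2r+4}\le\delta\,\gamma\big(k,\min\{k,2r+4\}\big).\tag{5}$$

Level $r$ is *available* if

$$1\le r\le P_{\max},\qquad L_{2r+4}<\infty,\qquad \Gamma_r\delta\le1,\qquad 4k_r^2\le\min\{M,N\}.$$

We let $\widehat u_r$ be the least squares fit to the data among polynomials of degree less than $k_r$ in each variable.

**Certificates.** With $\theta_r=2d_r(r+2)^2$, define

$$e_r=\sqrt{d_r}\,Q_r\Big(22\,\theta_rL_{2r+4}\,2^rr!\,\delta+9\,\theta_r^2k_r^2\gamma(k_r,r)^2\delta^2\Big).\tag{6}$$

## 3 Recovery Theory for Certified ℓ₁ Regression

The argument has three steps. First, (2) holds at all available levels simultaneously. Second, on this event the objective at any level bounds the coefficient error from above, so the selected level performs as well as the true one. Third, we compute the size of $e_p$.

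### 3.1 Model Assumptions

**Regularity condition.** There are known numbers $1\le L_0\le L_1\le\cdots\le\infty$ and $B<\infty$ with the following properties.

> **(B1)** Whenever $L_m<\infty$, we have $u\in C^m(\Omega)$, and all partial derivatives of $u$ of order at most $m$ are bounded by $L_m$. Each $F_j$ is $C^1$, and $|F_j|,|\partial_xF_j|,|\partial_tF_j|\le B$.

The sequence $L_m$ may grow arbitrarily fast. For a smooth solution, the bound $B$ can always be arranged through the scale factors.

**Identifiability condition.** There are known $\lambda,\kappa>0$ such that the following holds.

> **(B2)** For every finitely supported $h$,
> $$\|\mathbf Fh\|+\lambda\big(\|\beta^*+h\|_1-\|\beta^*\|_1\big)\ge\kappa\|h\|_1 .$$

Section 4 shows that the incoherence and eigenvalue conditions of [1, 2] imply (B2), with constants independent of the dictionary size. For a finite dictionary, such constants exist exactly when $\beta^*$ is the unique solution of (1) with least $\ell_1$ norm.

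### 3.2 The Main Result: Recovery without a Bound on the Dictionary

**Theorem 3.1.** *Assume (B1) and (B2). Suppose that the equation has order at most $p$, where $1\le p\le P_{\max}$ and $L_{2p+4}<\infty$, and that*

$$\Gamma_p\delta\le1,\qquad \min\{M,N\}\ge16(p+2)^2(L_{2p+4}/\delta)^{1/(p+1)}.\tag{7}$$

*Put $\varepsilon=6e_p(1+\|\beta^*\|_1)/\kappa$. Then*

$$\varepsilon\le C_p(1+\|\beta^*\|_1)\,\sigma\sqrt{\ln(1/\alpha)/n},$$

*where $C_p$ depends only on $p,L_{2p+4},B,\kappa$. With probability at least $1-\alpha$, every minimizer of (3) satisfies:*

1. *$\|\widehat\beta-\beta^*\|_1\le\varepsilon$;*
2. *$\{j:|\widehat\beta_j|>\tau\}\subseteq\mathcal S$ for every $\tau\ge\varepsilon$;*
3. *if $\beta_{\min}>6\varepsilon$, then $\operatorname{sgn}\widetilde\beta=\operatorname{sgn}\beta^*$.*

*Proof.* See Appendix A. □

The method is not told $p$. Features of order above $p$ affect the bound only through $B$ and $\kappa$, however poorly they can be estimated.

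For a fixed equation we may take $\ln(1/\alpha)=cn/\sigma^2$ with a small constant $c>0$. Then $\delta$ is constant, and (7) only asks that $M$ and $N$ exceed a constant. The signs are recovered with probability at least $1-e^{-cMN/\sigma^2}$. The corresponding exponent in [1] is of order $N^{2/7}$.

### 3.3 Sharp Dependence on the Order

For $1\le P\le\infty$ and $L\ge1$, take $P_{\max}=P$ and $c_j=1$. Let $\mathcal C_P=\mathcal C_P(L,\lambda,\kappa)$ be the class of solutions of (1) such that:

- (B2) holds and $\|\beta^*\|_1\le L$;
- $u\in C^{2P+4}(\Omega)$, with all derivatives of order at most $2P+4$ bounded by $L$.

On this class, (B1) holds with $B=2L^2$, $L_m=L$ for $m\le 2P+4$, and $L_m=\infty$ otherwise.

**Theorem 3.2.**

*(a) There are a constant $C=C(L,\kappa)$ and admissible test families such that, for all $P$, all $u\in\mathcal C_P$ and all $p$ as in Theorem 3.1, the conclusions of that theorem hold with*

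$$\varepsilon\le(p+1)^C\,\Gamma_p\,\sigma\sqrt{\ln(1/\alpha)/n}.$$

*For (b) and (c), let $\lambda\le10^{-3}$, $\kappa\le\lambda/8$ and $4\le p\le P$. Let $\widehat{\mathcal S}$ be any estimator of the support, on any grid.*

*(b) For $0<\underline\beta\le1/1600$, there is a member of $\mathcal C_P$ of order $p$, with $\beta_{\min}\ge\underline\beta$, for which*

$$\mathbb P[\widehat{\mathcal S}\ne\mathcal S]\ge\frac14\exp\Big(-\frac{8n\underline\beta^2}{\sigma^2\Gamma_p^2}\Big).$$

*(c) The class $\mathcal C_P$ contains a solution $w$ of $w_t=w_{xx}$ and a solution $v$ of $v_t=\frac14\partial_x^pv$ such that*

$$\mathbb P_v[\widehat{\mathcal S}\text{ selects }u_{xx}]\ge\mathbb P_w[\widehat{\mathcal S}\text{ selects }u_{xx}]-\frac{\sqrt n}{100\,\sigma\,\Gamma_{p+1}}.$$

*The solutions in (b) and (c) also satisfy the incoherence and eigenvalue conditions (8) below, with $\mu=1/4$ and $C_{\min}=1/120000$.*

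*Proof.* See Appendix B. □

By (a) and (b), on grids satisfying (7) and for $\alpha<1/16$, the required sample size is $\sigma^2\Gamma_p^2\underline\beta^{-2}\ln(1/\alpha)$ up to a power of $p$. Part (c) concerns the weaker goal of excluding false terms, as in [1, Theorem 3.1]. Once $\Gamma_{p+1}\gg\sqrt n/\sigma$, any method that recognizes the heat equation from $w$ must select a false term for $v$.

**Corollary 3.1.** *Fix $L,\lambda,\kappa,\underline\beta$ as in Theorem 3.2(b). Let $\alpha<1/16$ and $\delta\le1$, and define*

$$p_*=\max\Big\{p:\ (2p-1)!!\le\frac{\sqrt n}{\sigma\sqrt{\ln(1/\alpha)}}\Big\}.$$

*There is an integer $C_*=C_*(L,\kappa,\underline\beta)$ with the following properties.*

1. *If $1\le P\le p_*-C_*$ and the grid satisfies (7) with $p=P$, then $\mathbb P[\operatorname{sgn}\widetilde\beta=\operatorname{sgn}\beta^*]\ge1-\alpha$ for every member of $\mathcal C_P$ with $\beta_{\min}\ge\underline\beta$.*
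2. *If $P\ge\max\{p_*+1,4\}$, no procedure has this guarantee.*

*Proof.* In the first case, $\Gamma_P\delta\le\Gamma_P/\Gamma_{p_*}\le(P+1)^{-C_*}$. Hence $\varepsilon\le2^{C-C_*}<\underline\beta/6$ for large $C_*$. In the second case, take $p=\max\{p_*+1,4\}$. Then $\underline\beta\le\Gamma_p\delta/4$, so the bound in (b) is at least $\sqrt\alpha/4>\alpha$. □

Since $\ln\Gamma_p=p\ln p+O(p)$, for fixed $\sigma$ and $\alpha$ we have

$$p_*=\Big(\frac12+o(1)\Big)\frac{\ln n}{\ln\ln n}.$$

At $P=p_*-C_*$, the inequality $1/\delta<(2p_*+1)^{p_*+1}$ gives $(L/\delta)^{1/(P+1)}=O(p_*)$. Thus $\min\{M,N\}\ge(\ln n)^3$ suffices for (7) when $n$ is large.

### 3.4 Lower Regularity and Unknown Constants

The $2p+4$ derivatives in Theorem 3.1 are used to obtain the rate. One derivative beyond the true order is enough for recovery.

**Proposition 3.1.** *Assume (B1) and (B2), and fix an integer $s\ge1$. A variant of (3), which also does not use $p$, has the following property. Suppose that the equation has order at most $p$, where $1\le p\le P_{\max}$, and that*

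$$L_{p+s}<\infty,\qquad\delta\le1,\qquad\min\{M,N\}\ge8(p+s)^2\delta^{-1/(p+s+1)}.$$

*Then conclusions 1–3 of Theorem 3.1 hold with probability at least $1-\alpha$, with*

$$\varepsilon=C(p,s,L_{p+s},\kappa)\,(1+\|\beta^*\|_1)\,\delta^{s/(p+s+1)}.$$

For a fixed solution, none of the constants needs to be known.

**Theorem 3.3.** *Let $c_j=1$ and let $a_n\to\infty$. There is an estimator, depending only on the data and on $(a_n)$, with the following property. Let $p\ge1$ be the least integer such that $u$ solves an equation (1) of order at most $p$. Suppose that $u\in C^{2p+4}(\Omega)$ and that, among these equations, $\beta^*$ is the only one of least $\ell_1$ norm. If $n\to\infty$ with $\min\{M,N\}\ge n^{1/3}$, then with probability tending to one the estimator has the signs of $\beta^*$ and $\ell_1$ error at most $a_n/\sqrt n$.*

Both statements are proved in Appendix C.

## 4 The Identifiability Condition and PDE Identification

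### 4.1 Relation to Mutual Incoherence

Let $G=(\langle F_i,F_j\rangle)_{i,j\in\mathcal S}$ and $g_j=(\langle F_i,F_j\rangle)_{i\in\mathcal S}$. In the continuum, the conditions of [1, 2] read

$$\Lambda_{\min}(G)\ge C_{\min},\qquad \sup_{j\notin\mathcal S}\|G^{-1}g_j\|_1\le1-\mu.\tag{8}$$

For a finite dictionary, (8) defines a closed set of Gram matrices. It therefore follows whenever consistent estimates of the Gram matrix satisfy it with probability at least $P_\mu>0$, which is the setting of [1].

**Proposition 4.1.** *Condition (8) implies (B2) whenever $\lambda\le\frac12\sqrt{C_{\min}/|\mathcal S|}$ and $\kappa\le\mu\lambda/2$.*

*Proof.* The projection of $\mathbf Fh$ onto the span of the true features has coefficient vector $h_{\mathcal S}+\sum_{j\notin\mathcal S}h_jG^{-1}g_j$. Its $\ell_1$ norm is at most $\sqrt{|\mathcal S|/C_{\min}}\,\|\mathbf Fh\|$. Hence

$$\|h_{\mathcal S}\|_1\le\|\mathbf Fh\|/(2\lambda)+(1-\mu)\|h_{\mathcal S^c}\|_1.$$

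Since $\|\beta^*+h\|_1-\|\beta^*\|_1\ge\|h_{\mathcal S^c}\|_1-\|h_{\mathcal S}\|_1$, the left side of (B2) is at least $\frac12\|\mathbf Fh\|+\lambda\mu\|h_{\mathcal S^c}\|_1$. The claim follows from $\|h\|_1\le\|\mathbf Fh\|/(2\lambda)+2\|h_{\mathcal S^c}\|_1$. □

### 4.2 Relation to Noiseless Recovery

The next statement is a form of the known link between unique $\ell_1$ minimizers and linear error bounds [15].

**Proposition 4.2.** *Suppose that the dictionary is finite or that $\|F_j\|\to0$. Then (B2) holds for some $\lambda,\kappa>0$ if and only if $\beta^*$ is the unique minimizer of $\|\beta\|_1$ over $\{\beta\in\ell_1:\mathbf F\beta=u_t\}$. In that case, (B2) holds with $(\lambda,\kappa)=(1/i,1/i^2)$ for all large $i$.*

*Proof.* Condition (B2) extends to $h\in\ell_1$ by continuity, and so implies uniqueness. It is preserved when $\lambda$ and $\kappa$ are multiplied by a common factor in $(0,1]$, and when $\kappa$ is decreased. This gives the last claim.

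Conversely, suppose that (B2) fails for every pair $(1/i,1/i^2)$. Let $\mathcal D(h)=\sum_{j\in\mathcal S}\operatorname{sgn}(\beta_j^*)h_j+\|h_{\mathcal S^c}\|_1$. This function is positively homogeneous and at most $\|\beta^*+h\|_1-\|\beta^*\|_1$. So there are $h^i$ with

$$\|h^i\|_1=1,\qquad i\|\mathbf Fh^i\|+\mathcal D(h^i)<1/i.$$

As $\mathcal D(h^i)\ge1-2\|h^i_{\mathcal S}\|_1$, we get $\|\mathbf Fh^i\|\to0$ and $\liminf\|h^i_{\mathcal S}\|_1\ge1/2$. A subsequence converges coordinatewise to some nonzero $h\in\ell_1$. The hypothesis on the dictionary gives $\mathbf Fh=0$, and Fatou's lemma gives $\mathcal D(h)\le0$. For small $y>0$ we have $\|\beta^*+yh\|_1=\|\beta^*\|_1+y\mathcal D(h)$, which contradicts uniqueness. □

**Example 4.1.** Consider a real periodic solution of the heat equation,

$$u=\sum_{k\in\mathbb Z}A_kE_k,\qquad E_k=e^{\mathrm ikx-k^2(t+2)},$$

with $A_k$ bounded and nonzero for all large $k$. Take $P_{\max}=\infty$ and $c_{(a,b)}=(a!\,b!)^{-2}$, where $(-1)!=1$. Since $\|z_a\|_\infty\le Ca!$, condition (B1) holds and $\|F_j\|\to0$.

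Suppose that $\mathbf Fh=0$ with $h\in\ell_1$. Expanding, we obtain

$$h_{(-1,-1)}+\sum_kH_1(\mathrm ik)A_kE_k+\sum_{k,l}H_2(\mathrm ik,\mathrm il)A_kA_lE_kE_l=0,$$

where

$$H_1(\xi)=\sum_{b\ge0}\frac{h_{(-1,b)}\xi^b}{(b!)^2},\qquad H_2(\xi,\zeta)=\sum_{0\le a\le b}h_{(a,b)}\frac{\xi^a\zeta^b+\xi^b\zeta^a}{2(a!\,b!)^2}.$$

By analyticity the identity holds for all real $x$ and all $t>-2$. We may therefore compare coefficients, by Fourier expansion in $x$ and then by decay rate in $t$. The pair $(k+l,k^2+l^2)$ determines $\{k,l\}$, so $H_2(\mathrm ik,\mathrm il)=0$ for all large $k,l$.

By Jensen's formula, a nonzero entire function of growth $O(e^{2\sqrt{|\xi|}})$ has $O(\sqrt R)$ zeros in $|\xi|\le R$. Applying this in each variable gives $H_2=0$. The same argument then gives $H_1=0$, and so $h=0$.

Thus (B2) holds for the whole infinite dictionary. On the other hand, if the modes $k=\pm1$ dominate, then $u$ is close to $-4F_{(-1,2)}$. The supremum in (8) then exceeds $3$, so incoherence fails.

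## 5 Conclusion

Certified $\ell_1$ regression recovers a quadratic evolution equation at a cost set by its own order, even in an infinite dictionary. For solutions with bounded derivatives, no method can improve the factor $(2p-1)!!$ by more than a power of $p$.

Some limitations remain. The estimator differs from that of [1], and our guarantees hold for every minimizer without asserting uniqueness. We have not determined the best exponent in Theorem 3.2(a), and the certificates (6) are too conservative to serve as practical tuning rules. The sharp threshold assumes a common bound on the derivatives. When they grow with the order, as for general analytic solutions, Theorem 3.1 still applies but we have no matching lower bound.

## A Proof of Theorem 3.1

Let $\mathcal P_i$ be the Legendre polynomials, so that $\phi_i=\sqrt{2i+1}\,\mathcal P_i$ is an orthonormal basis. We use the following classical facts [16, 17]:

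$$\|\mathcal P_i^{(a)}\|_\infty=\mathcal P_i^{(a)}(1)=\frac{\gamma(i,a)^2}{2^aa!},\qquad \|\phi_i'\|^2=\tfrac12(2i+1)i(i+1),\tag{9}$$

$$\big\|(1-x^2)^{a/2}g^{(a)}\big\|^2=\sum_{i\ge a}\gamma(i,a)^2\langle g,\phi_i\rangle^2\qquad(g\in C^a[-1,1]).\tag{10}$$

Directly from the definitions,

$$\gamma(i,a)^2=\prod_{b=0}^{a-1}\big(i(i+1)-b(b+1)\big),\qquad (i/e)^a\le\frac{i!}{(i-a)!}\le\gamma(i,a)\le(2i)^a,\tag{11}$$

$$\Gamma_i\le2^ii!\le(2i+1)\Gamma_i,\qquad (2i)!=2^ii!\,\Gamma_i.\tag{12}$$

In Sections A.1–A.3 we fix a level $r$ and write $m=2r+4$, $L=L_m$, $k=k_r$, $\theta=\theta_r$ and $\Delta=\widehat u_r-u$.

### A.1 Bounding the Smoothing Error

Let $V$ be the space of polynomials of degree less than $k$ in each variable. Let $\Pi_x$ and $\Pi_t$ be the Legendre projections onto degree less than $k$ in $x$ and in $t$.

**Lemma A.1.** *A polynomial $g$ in one variable of degree less than $k$ satisfies $\|g'\|\le\frac12k^2\|g\|$. If $\min\{M,N\}\ge4k^2$, then $\|g\|\le2\|g\|_n$ for all $g\in V$.*

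*Proof.* By (9), $\sum_{i<k}\|\phi_i'\|^2=k^2(k^2-1)/4$, and Cauchy–Schwarz gives the first claim. Comparing each sample with the average over its cell,

$$\Big|\frac1M\sum_ig(X_i)^2-\|g\|^2\Big|\le\frac1M\int_{-1}^1|(g^2)'|\le\frac4M\|g\|\|g'\|\le\frac12\|g\|^2.$$

The empirical Gram matrix of the product basis of $V$ is thus a Kronecker product of two matrices with eigenvalues at least $1/2$. □

**Lemma A.2.** *We have $\|u-\Pi_x\Pi_tu\|_\infty\le2\delta$. For $0\le a\le r$,*

$$\|(1-x^2)^{a/2}\partial_x^a\Delta\|\le\gamma(k,r)(\|\Delta\|+\delta).$$

*Proof.* Let $m'=\min\{k,m\}\ge r+2$ and $\rho=L/\gamma(k,m')$. By (5), $k^2\rho\le\delta$. Let $g$ be a slice of $u$ in either variable, with Legendre coefficients $g_i$ and projection $\Pi g$. By (10),

$$\sum_{i\ge k}\gamma(i,m')^2g_i^2\le L^2.$$

For $i\ge k$, the product formula in (11) and $m'\ge2$ give $\gamma(i,m')/\gamma(k,m')\ge i(i+1)/(k(k+1))$. Therefore

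$$\|g-\Pi g\|_\infty\le\sum_{i\ge k}\sqrt{2i+1}\,|g_i|\le\rho\,k(k+1)\Big(\sum_{i\ge k}\frac{2i+1}{i^2(i+1)^2}\Big)^{1/2}=(k+1)\rho.$$

Also $\|\Pi f\|_\infty\le k\|f\|_\infty$ for every bounded $f$, because $\sum_{i<k}(2i+1)=k^2$. Writing $u-\Pi_x\Pi_tu=(u-\Pi_xu)+\Pi_x(u-\Pi_tu)$ gives the bound $(k+1)^2\rho$. This is at most $2\delta$ because $k\ge3$.

For the second claim, write $\Delta=\Pi_x\Delta-(u-\Pi_xu)$ and apply (10) at each time. The first term contributes at most $\gamma(k,a)\|\Delta\|$. The ratio $\gamma(i,a)/\gamma(i,m')$ decreases in $i$, so the second contributes at most $\gamma(k,a)\rho$. Finally, $\gamma(k,a)\le\gamma(k,r)$. □

Let $\mathcal G_r$ consist of the deterministic functions $\partial_t\psi_i$ and $\partial_x^a(\psi_iz_b)$, for $i\le d_r$, $0\le a\le r$ and $-1\le b\le r$. Counting them gives $2|\mathcal G_r|+1\le\theta$.

**Lemma A.3.** *If level $r$ is available, then with probability at least $1-\alpha/(r+2)^2$,*

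$$|\langle f,\Delta\rangle|\le4\theta\delta\|f\|\quad(f\in\mathcal G_r),\qquad \|\Delta\|+\delta\le3k\theta\delta.$$

*Proof.* Let $\Pi_n$ be the least squares projection onto $V$, and let $R=u-\Pi_x\Pi_tu$. Then

$$\Delta=(\Pi_nR-R)+\xi,\qquad \xi=\Pi_n\nu.$$

Lemmas A.1 and A.2 give $\|\Pi_nR-R\|\le3\|R\|_\infty\le6\delta$.

By Lemma A.1, the $k^2$ Legendre coefficients of $\xi$ form a centered Gaussian vector with covariance at most $(4\sigma^2/n)I$. Put $y=\theta\sqrt{2\ln(1/\alpha)}$. The Gaussian tail bounds give

$$\mathbb P\Big[|\langle f,\xi\rangle|>\frac{2\sigma y}{\sqrt n}\|f\|\Big]\le2e^{-y^2/2},\qquad \mathbb P\Big[\|\xi\|>\frac{2\sigma(k+y)}{\sqrt n}\Big]\le e^{-y^2/2}.$$

Since $\alpha\le1/e$, we have $e^{-y^2/2}=\alpha^{\theta^2}\le\alpha/\theta^2$. The union of these events thus has probability at most $\alpha/\theta\le\alpha/(r+2)^2$. Outside it,

$$|\langle f,\Delta\rangle|\le(6+2\sqrt2\,\theta)\delta\|f\|,\qquad \|\Delta\|+\delta\le(7+2k+2\sqrt2\,\theta)\delta.$$

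The claims follow from $\theta\ge18$ and $k\ge3$. □

### A.2 Validity of the Certificates

**Lemma A.4.** *On the event of Lemma A.3, the inequalities (2) hold.*

*Proof.* Let $W(x)=(1-x^2)^r$. For $|x|<1$, put $\varrho=\sqrt{1-x^2}$. On the circle $\zeta=x+\varrho e^{\mathrm i\varphi}$,

$$|1-\zeta^2|=2\varrho\,|x+\mathrm i\varrho\sin\varphi|\le2\varrho.$$

Cauchy's estimate gives $|W^{(l)}(x)|\le l!\,(2\varrho)^r\varrho^{-l}\le2^rl!$ for $l\le r$. For a test function $\psi=W(1-t^2)q$ and $a,b\le r$, Leibniz's rule now yields

$$\|\partial_x^a(\psi z_b)\|_\infty\le2^ra!\sum_{l}\frac{\|\partial_x^lq\|_\infty}{l!}\sum_{l'\le a}\frac{\|\partial_x^{l'}z_b\|_\infty}{l'!}\le e\,2^rr!\,Q_rL.\tag{13}$$

Put $\Delta_a=\partial_x^a\Delta$ for $a\ge0$ and $\Delta_{-1}=0$. For $j=(a,b)\in D_r$,

$$\widehat F_{j,r}-F_j=c_j(z_b\Delta_a+z_a\Delta_b+\Delta_a\Delta_b).$$

The function $\psi$ vanishes to order $r$ at $x=\pm1$, so we can integrate by parts without boundary terms. For $a\ge0$, Lemma A.3 and (13) give

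$$|\langle\psi,z_b\Delta_a\rangle|=|\langle\partial_x^a(\psi z_b),\Delta\rangle|\le11\,\theta\,2^rr!\,Q_rL\,\delta.$$

The same bound holds with $a$ and $b$ exchanged.

For $a,b\ge0$ we have $|\psi|\le Q_r(1-x^2)^{(a+b)/2}$. By Cauchy–Schwarz and Lemmas A.2 and A.3,

$$|\langle\psi,\Delta_a\Delta_b\rangle|\le9Q_r\theta^2k^2\gamma(k,r)^2\delta^2.$$

Finally, $|\langle\psi,\partial_t\Delta\rangle|=|\langle\partial_t\psi,\Delta\rangle|\le8\theta Q_r\delta$. Taking the Euclidean norm over the $d_r$ test functions proves (2). □

### A.3 Size of the Certificates

**Lemma A.5.** *Suppose that $L<\infty$ and $\Gamma_r\delta\le1$. Then $k\le m(L/\delta)^{1/(m-2)}$, and for an absolute constant $C$,*

$$e_r\le C(r+1)^{11}d_r^{5/2}Q_rL\,\Gamma_r\delta.\tag{14}$$

*Proof.* Put $y=(L/\delta)^{1/(m-2)}\ge1$ and $i=\lfloor my\rfloor$. Since $m\ge6$, we have $i\ge\max\{m,5y\}$. By (11),

$$\gamma(i,m)/i^2\ge5^{m-2}e^{-m}L/\delta\ge L/\delta.$$

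Thus $i$ satisfies (5), which proves the first claim.

By (6) and (12), the bound (14) follows from

$$k^2\gamma(k,r)^2\delta\le C(r+1)^7L\,\Gamma_r.\tag{15}$$

If $k=r+2$, then $\gamma(k,r)^2=(2r+2)!/2\le C(r+1)^3\Gamma_r^2$ by (12). Together with $\Gamma_r\delta\le1$, this gives (15).

If $k\ge r+3$, then $i=k-1$ violates (5). Moreover $k\le2i$, and $\gamma(k,r)^2/\gamma(i,r)^2=(k+r)/(k-r)\le r+1$. Hence

$$k^2\gamma(k,r)^2\delta\le4(r+1)L\,Z,\qquad Z=\frac{i^4\gamma(i,r)^2}{\gamma(i,\min\{i,m\})}.$$

We bound $Z$ in two cases.

- If $i\le m$, then $\gamma(i,i)\ge\Gamma_i$ by (12). Also
$$\gamma(i,r)^2\le(i+r)!\le2^ii!\,2^rr!\le(2i+1)(2r+1)\Gamma_i\Gamma_r.$$
Thus $Z\le C(r+1)^6\Gamma_r$.
- If $i>m$, then (11) and $m=2r+4$ give $Z\le4^re^{2r+4}$. This is at most $C\Gamma_r$, because $\Gamma_r\ge r!$.

This proves (15). □

### A.4 Completing the Proof

By (7) and Lemma A.5, level $p$ is available and $\varepsilon$ obeys the stated bound. Since $\sum_{r\ge1}(r+2)^{-2}<1$, Lemmas A.3 and A.4 show that (2) holds at all available levels with probability at least $1-\alpha$. We work on this event. The rest of the proof uses only (2), (4) and (B2).

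Let $r$ be any available level, and let $\beta$ be supported in $D_r$. By (1) and (2), the first term of (3) differs from $\|\mathbf F(\beta-\beta^*)\|_{(r)}$ by at most $e_r(1+\|\beta\|_1)$. Using (4) and then (B2),

$$\begin{aligned}\Phi_r(\beta)&\ge\|\mathbf F(\beta-\beta^*)\|-\tfrac\kappa2\|\beta-\beta^*\|_1+\lambda\|\beta\|_1+e_r(1+\|\beta\|_1)\\&\ge\lambda\|\beta^*\|_1+\tfrac\kappa2\|\beta-\beta^*\|_1+e_r(1+\|\beta\|_1).\end{aligned}\tag{16}$$

If $\mathcal S\subseteq D_r$, we also have

$$\Phi_r(\beta^*)\le\lambda\|\beta^*\|_1+3e_r(1+\|\beta^*\|_1).\tag{17}$$

Put $\widehat E=e_{\widehat r}(1+\|\widehat\beta\|_1)$. By minimality, for every available $r$ with $\mathcal S\subseteq D_r$,

$$\tfrac\kappa2\|\widehat\beta-\beta^*\|_1+\widehat E\le3e_r(1+\|\beta^*\|_1).\tag{18}$$

Taking $r=p$ proves conclusion 1, and conclusion 2 follows from it. It also shows that $\widehat\tau=10\widehat E/\kappa\le5\varepsilon$.

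Now suppose that $\beta_{\min}>6\varepsilon$. For $j\in\mathcal S$, the entry $\widehat\beta_j$ has the correct sign, and

$$|\widehat\beta_j|>5\varepsilon\ge\widehat\tau,\qquad |\widehat\beta_j|\ge|\beta_j^*|/2.$$

Hence $\mathcal S\subseteq D_{\widehat r}$ and $\|\beta^*\|_1\le2\|\widehat\beta\|_1$. We may therefore take $r=\widehat r$ in (18), whose right side is then at most $6\widehat E$. This gives $\|\widehat\beta-\beta^*\|_1\le\widehat\tau$. Thresholding thus keeps all entries in $\mathcal S$ and removes all others. □

## B Proof of Theorem 3.2

### B.1 Test Functions of Polynomial Size

Appendix A applies to any admissible families. By (14), part (a) follows if we construct such families with $d_r\le C$ and $Q_r\le C(r+1)^C$, where $C=C(L,\kappa)$. We use averaged Taylor polynomials [18, Chapter 4].

Apply the construction of Section 2.2 with $r=0$ and with $\kappa/2$ in place of $\kappa$. It gives orthonormal polynomials $\varphi_1,\dots,\varphi_d$, each divisible by $1-t^2$, such that

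$$\|f\|\le\Big(\sum_i\langle\varphi_i,f\rangle^2\Big)^{1/2}+\frac\kappa4\qquad\text{whenever }f=\mathbf Fh,\ \|h\|_1\le1.\tag{19}$$

Choose $J\ge1$ with $4^JL^2/J!\le\kappa/4$. At the finitely many levels $r<J$, use the families of Section 2.2. For $J\le r\le P$, let $\omega$ be the probability density on $[-1,1]$ proportional to $(1-y^2)^{r+J}$, and set

$$Tf(x,t)=\int_{-1}^1\omega(y)\sum_{l<J}\partial_x^lf(y,t)\frac{(x-y)^l}{l!}\,dy.$$

For $f$ as in (19), Leibniz's rule gives $\|\partial_x^Jf\|_\infty\le2^JL^2$, since $P+J\le2P+4$. Taylor's theorem then gives $\|f-Tf\|_\infty\le\kappa/4$.

Integration by parts in $y$ shows that $\langle\varphi_i,Tf\rangle=\langle\psi_i,f\rangle$, where

$$\psi_i(y,t)=\sum_{l<J}\frac{(-1)^l}{l!}\,\partial_y^l\Big[\omega(y)\int_{-1}^1(x-y)^l\varphi_i(x,t)\,dx\Big].$$

By (19) and Bessel's inequality applied to $f-Tf$, this family satisfies (4).

The normalizing factor of $\omega$ is at most $r+J+1$, because $1-y^2\ge1-|y|$. Each differentiation removes at most one factor $1-y^2$ and multiplies the size of the coefficients by $O(r+1)$. Hence $\psi_i=(1-y^2)^r(1-t^2)q_i$, where $q_i$ has degree bounded independently of $r$ and coefficients $O((r+1)^J)$. This proves (a). □

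### B.2 Solutions That Are Hard to Distinguish

Let $\chi_i=\mathcal P_i/\Gamma_i$. By (9) and parity, $\chi_i^{(i)}=1$, $\chi_i^{(i-1)}=x$, and

$$\|\chi_i\|_\infty=\frac1{\Gamma_i},\qquad \|\chi_i^{(i-l)}\|_\infty=\frac1{l!}\prod_{l'=0}^{l-1}\frac{2i-2l'}{2i-l'}\le\frac1{l!}\quad(0\le l\le i).\tag{20}$$

Put $\eta=1/50$. For $0\le\zeta\le\eta/8$, define

$$w=\frac\eta4\Big(xt+\frac{x^3}6\Big),\qquad v_\zeta=w+\eta\chi_{p+1}(x)+\zeta\chi_p(x).$$

Since $p\ge4$, we have $\partial_x^pv_\zeta=\eta x+\zeta$. Therefore

$$w_t=w_{xx},\qquad \partial_tv_\zeta=\tfrac14\partial_x^pv_\zeta-\tfrac\zeta4.$$

All derivatives of $w$ are bounded by $3\eta/8$, and all derivatives of $v_\zeta$ by $2\eta$. The coefficient vectors have $\ell_1$ norm at most $1$.

We now verify (8). The projection of a function $f$ onto the span of $1$ and $x$ is $\langle f,1\rangle+\mathrm{sl}(f)\,x$, where

$$\mathrm{sl}(f)=3\langle f,x\rangle,\qquad|\mathrm{sl}(f)|\le\tfrac32\|f\|_\infty.$$

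**The solution $w$.** The true feature is $\eta x/4$, so $G=\eta^2/48=1/120000$. The regression coefficient on this feature is $1/10$ for $w$ itself. It is zero for the constant and for the other false linear features, and at most $6\eta$ in modulus for each quadratic feature. Thus (8) holds with $\mu=1/4$.

**The solutions $v_\zeta$.** For $a\ne p$, the three parts of $\partial_x^av_\zeta$ satisfy

$$|\mathrm{sl}(\partial_x^aw)|\le\frac\eta4,\qquad |\mathrm{sl}(\eta\chi_{p+1}^{(a)})|\le\frac\eta4,\qquad |\mathrm{sl}(\zeta\chi_p^{(a)})|\le\frac{3\eta}{16}.$$

For the middle bound, the slope vanishes unless $p+1-a$ is odd and positive. In that case $p+1-a\ge3$, and (20) applies.

Quadratic features have slope at most $6\eta^2$ in modulus. So every false feature $f$ other than the feature $1$ satisfies

$$|\mathrm{sl}(f)|\le11\eta/16,\qquad|\langle f,1\rangle|\le2\eta.$$

If $\zeta=0$, the only true feature is $\eta x$. Then $G=\eta^2/3$, and all regression coefficients are at most $11/16$ in modulus.

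If $\zeta>0$, the true features are $1$ and $\eta x+\zeta$. The regression coefficients of $f$ on them are $\langle f,1\rangle-\zeta\,\mathrm{sl}(f)/\eta$ and $\mathrm{sl}(f)/\eta$. Their $\ell_1$ norm is at most

$$2\eta+\tfrac{11}{16}(1+\zeta)<\tfrac34.$$

The matrix $G$ has determinant $\eta^2/3$ and trace at most $2$, so $\Lambda_{\min}(G)\ge\eta^2/6$.

In every case (8) holds with the stated constants and $|\mathcal S|\le2$. By Proposition 4.1, all these solutions belong to $\mathcal C_P$ when $\lambda\le10^{-3}$ and $\kappa\le\lambda/8$.

### B.3 The Testing Argument

The laws of the data under two solutions $f,g$ have Kullback–Leibler divergence

$$\mathrm{KL}=n\|f-g\|_n^2/(2\sigma^2).$$

The two error probabilities of any test between them sum to at least $\frac12e^{-\mathrm{KL}}$, and their total variation distance is at most $\sqrt{\mathrm{KL}/2}$ [19, Section 2.4].

For (b), take $v_0$ and $v_{4\underline\beta}$. They have different supports, and both have $\beta_{\min}\ge\underline\beta$. By (20) they differ by at most $4\underline\beta/\Gamma_p$ everywhere. The first inequality gives the claim.

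For (c), take $w$ and $v=v_0$, which differ by at most $\eta/\Gamma_{p+1}$. The second inequality gives the claim. □

## C Proofs for Section 3.4

*Proof of Proposition 3.1.* At level $r$, put $m=r+s$ and $H=\lceil\delta^{-1/(m+1)}\rceil$. Call the level available if $1\le r\le P_{\max}$, $L_m<\infty$ and $\min\{M,N\}\ge4m^2H$. Level $p$ is available by hypothesis. Below, $C$ depends only on $r,s,L_m$.

In each direction, group the cells into $H$ consecutive blocks whose sizes differ by at most one. On each of the $H^2$ resulting rectangles, fit by least squares a polynomial of degree less than $m$ in each variable. Call the result $\widehat u_r$, and take its derivatives rectangle by rectangle.

Apply Lemma A.1 on each rectangle after rescaling. For such piecewise polynomials it shows that $\|g\|\le2\|g\|_n$, and that each derivative multiplies $\|g\|$ by at most $m^2H$.

Let $\bar u$ be the piecewise Taylor polynomial of $u$ of total degree $m-1$. The derivatives of $u-\bar u$ of order $a\le r$ are bounded by $CH^{a-m}$. The fitting space has dimension $m^2H^2$. As in Lemma A.3, with probability at least $1-\alpha/(r+2)^2$,

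$$\|\widehat u_r-\bar u\|\le2\|u-\bar u\|_\infty+2\|\Pi_n\nu\|_n\le C(H^{-m}+H\delta).$$

All derivatives of order at most $r$ are then estimated with $L^2$ error at most

$$CH^r(H^{-m}+H\delta)\le C\delta^{s/(m+1)}.$$

Truncate the estimated derivatives to $[-L_m,L_m]$ before forming the features, so that their products obey a bound of the same form. Then (2) holds with $\|\cdot\|_{(r)}=\|\cdot\|$ and $e_r=C\delta^{s/(m+1)}$. Inequality (4) is trivial for this norm, and the argument of Section A.4 applies. □

*Proof of Theorem 3.3.* For an integer $i\ge1$, build the objectives $\Phi_1,\dots,\Phi_i$ of Section 2 with $\sigma$ and every $L_m$ replaced by $i$, and with

$$B=2i^2,\qquad\alpha=e^{-i},\qquad\lambda=1/i,\qquad\kappa=1/i^2.$$

For fixed $i$, Lemma A.5 gives $k_r^2=O(n^{1/4})$. So all these levels are available for large $n$, and $\max_{r\le i}e_r\le K_i/\sqrt n$ for a constant $K_i$.

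Let $i=i(n)\to\infty$ so slowly that, for all large $n$, the levels are available and

$$\tau_n:=i^3K_i/\sqrt n\le\min\{1/i,\ a_n/\sqrt n\}.$$

The estimator selects the first $r\le i$ with $\min\Phi_r\le i^{-1/2}$, takes a minimizer $\widehat\beta$ of $\Phi_r$, and sets to zero its entries of modulus at most $\tau_n$. It returns zero if there is no such $r$.

For large $n$, the integer $i$ exceeds $p$, $\sigma$ and the bounds on the derivatives of $u$ up to order $2p+4$. Lemma A.3 uses $\sigma$ only as an upper bound for the noise level. Hence (2) holds for all $r\le p$ with probability at least $1-e^{-i}$. For the dictionary $D_p$, inequality (4) holds, and so does (B2) by Proposition 4.2. We work on this event.

Suppose that $1\le r<p$ and $\Phi_r(\beta)\le i^{-1/2}$. Then $\|\beta\|_1\le\sqrt i$, and the first line of (16) gives

$$\|u_t-\mathbf F\beta\|\le i^{-1/2}+\frac{\sqrt i+\|\beta^*\|_1}{2i^2}.$$

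This is impossible for large $i$, because by the minimality of $p$ the function $u_t$ has positive distance from the span of the features in $D_{p-1}$.

On the other hand, (17) and $e_p\le i^{-4}$ give $\Phi_p(\beta^*)\le i^{-1/2}$ for large $i$. So level $p$ is selected. By (16) and (17),

$$\|\widehat\beta-\beta^*\|_1\le6i^2e_p(1+\|\beta^*\|_1)\le\tau_n$$

for large $i$. Since $\tau_n\to0$, thresholding keeps all entries in $\mathcal S$ and removes all others. The result has the signs of $\beta^*$ and error at most $\tau_n\le a_n/\sqrt n$. □
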